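# When Does Global Optimization Require the Global Gradient?

Claude

*Autonomous unpublished manuscript*

## Abstract

Most optimizers used in machine learning read gradients and never compare function values. Achour's Super Gradient Descent instead reads secant slopes between distant points, called global gradients, and was proposed under the thesis that global optimization requires them. We determine when this thesis holds and how many such evaluations are needed. For functions of Hölder smoothness $s\ge1$ on $[0,1]^d$, we find, up to constant factors, the smallest error attainable from $n$ exact gradients and $k\le n$ function values. The result covers all $d,s,n,k$, for both deterministic and randomized adaptive algorithms.

Deterministic algorithms need function values to reach the classical rate $n^{-s/d}$ exactly when $(d-1)s\le d$. At equality, gradients alone need $\Theta(\epsilon^{1-d}\log^d(1/\epsilon))$ queries for error $\epsilon$. Randomized algorithms need function values only on the line and for Lipschitz functions in the plane. In the latter case, gradients alone need $\Theta(\epsilon^{-2}\log(1/\epsilon))$ queries.

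## 1 Introduction

A global optimizer has two tasks: it must find the valleys of the objective, and it must decide which is deepest. Classical complexity theory concentrates on the first, because function values make the second immediate.

In machine learning the second task is a real obstacle. Gradient descent, AdaGrad, RMSprop and Adam see the objective only through its gradient, which does not directly compare two distant valleys. Achour [1] responded by introducing the global gradient $(f(y)-f(x))/(y-x)$ and building a one-dimensional method on it. The title of that work asserts that this information is required, and its experiments show several gradient methods failing without it. It gives no lower bound, and it leaves higher dimensions to future work.

Our contribution is a complete answer for Hölder classes on the cube (Theorems 1 and 2). With $n$ gradients and $k\le n$ values, the optimal error is $n^{-s/d}$ times an explicit penalty depending on $n/k$. The penalty is a power, a power of a logarithm, or a constant. Three ideas give these rates:

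- Every deterministic set of queries defines a branched transport network, whose cost bounds the error from below.
- A randomized rule that refines its estimates around the current best candidate avoids a union bound over the domain.
- Oscillations at a hidden random scale make exact gradients behave like noisy ones, even against adaptive queries.

## 2 State of the Art

### 2.1 Methods that read function values

From $n$ function values, the optimal error for smoothness $s$ is of order $n^{-s/d}$, with or without randomization [2, 3]. The lower bounds hide a bump among the queries. Krieg [4] compares the deterministic and randomized settings on general convex symmetric classes. Super Gradient Descent [1] also reads values.

**Pros:** The rates for Hölder classes are sharp.

**Cons:** They do not tell us whether gradients can replace the values.

### 2.2 Methods that read only gradients

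Chewi, Bubeck and Salim [5] determined the complexity of finding stationary points in one dimension, with and without function values and randomization. Theirs is the closest earlier comparison of oracles.

**Pros:** Both values and randomness are shown to help.

**Cons:** The goal is stationarity, so distant valleys need not be compared.

### 2.3 Integration and estimation from derivatives

On the line, recovering $f$ from $f'$ is an integration problem. Our exponents for $d=k=1$ are Bakhvalov's integration exponents [6], and we use the classical devices of control variates and random signs. In several variables, Hall and Yatchew [7] showed that derivative data can improve rates in nonparametric regression.

**Pros:** A single difference $f(y)-f(x)$ can be estimated at a known optimal rate along a segment.

**Cons:** Global minimization involves many differences that must share one budget.

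### 2.4 Selection from noisy comparisons

Median elimination [8] selects a nearly best item among independently sampled items without a logarithmic loss. Di Castro, Gentile and Mannor [9] studied selection from noisy differences along the edges of a graph. Hendrickx, Olshevsky and Saligrama [10] related estimation from comparisons to effective resistance.

**Pros:** These models resemble Monte Carlo integration of a gradient.

**Cons:** The general bound in [9] involves the number of vertices times the diameter, which is too large here. Lower bounds for noisy observations also do not apply directly to exact ones.

### 2.5 Branched transport

In branched transport, moving mass $w$ along an edge of length $l$ costs $w^\alpha l$. A cube can be supplied from a point at finite cost exactly when $\alpha>1-1/d$, and dyadic trees give the standard construction [11, 12]. Our deterministic threshold is this one, with $\alpha=1/s$. We link the two problems through Whitney's extension method [13] and shortest paths with powered edge lengths, a metric studied in [14].

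**Pros:** The theory describes the geometry of efficient networks.

**Cons:** It does not address query complexity.

To our knowledge, the multidimensional gradient-only rates and the trade-off between $n$ and $k$ are new.

## 3 Methodology

We first fix the model, then describe two algorithms, and finally prove that they are optimal. Constants $c,C>0$, and those hidden in $\asymp$, depend only on $d$ and $s$.

### 3.1 Local and Global Queries

Let $\mathcal F_1$ be the set of $C^1$ functions on $[0,1]^d$ with $|\partial_if|\le1$ for all $i$. For $s>1$, write $s=r+\alpha$ with $r$ an integer and $0<\alpha\le1$. The class $\mathcal F_s$ consists of the $C^r$ functions whose partial derivatives of orders $1,\dots,r$ are bounded by $1$, those of order $r$ being $\alpha$-Hölder with constant $1$.

A *local query* returns $\nabla f(x)$, and a *global query* returns $f(x)$. Two global queries give one global gradient. Conversely, $k-1$ secant slopes determine $k$ values up to a common constant, which is all our algorithms use. Thus **$k=1$ describes optimization from local gradients alone.**

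An algorithm makes at most $n$ local and $k$ global queries, adaptively and in any order, and returns a point $\hat x$. Define

$$
e^{\rm det}(n,k)=\inf\sup_{f\in\mathcal F_s}\big(f(\hat x)-\min f\big),\qquad
e^{\rm ran}(n,k)=\inf\sup_{f\in\mathcal F_s}\mathbb E\big[f(\hat x)-\min f\big].
$$

The infima are over deterministic and over measurable randomized algorithms, respectively. The budgets must hold on every run.

### 3.2 Implementation

Fix integers $0\le a\le J$. Let $\mathcal T$ be the family of dyadic cubes of side $2^{-j}$ with *level* $j\in\{a,\dots,J\}$. Cubes of level $a$ are *roots*, and cubes of level $J$ are *leaves*. There are $M=2^{Jd}$ leaves, each of side $h=2^{-J}$. Write $c_Q$ for the lowest corner of $Q$ and $Q^+$ for its parent, with $Q^+=Q$ for a root.

On any cube or segment of diameter $\rho$, a constant number of local queries gives a polynomial vector field $g$ with
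$$\sup|\nabla f-g|\le C\rho^{s-1}.$$
For $s=1$ take $g=0$. For $s>1$, interpolate at a scaled copy of a fixed unisolvent set for degree $r-1$ and apply Taylor's theorem. This yields three tools.

**(T1)** Integrating $g$ along a segment $[x,y]$ estimates $f(y)-f(x)$ within $C|y-x|^s$.

**(T2)** Adding $\langle(\nabla f-g)(Y),y-x\rangle$, with $Y$ uniform on the segment, makes this estimate unbiased and keeps the same order of error.

**(T3)** On a leaf $R$, integrate $g$ along segments from $c_R$ and minimize the result over $R$. The minimum $b_R$ and a minimizer $x_R$ satisfy
$$
\big|f(c_R)+b_R-\min_R f\big|\le Ch^s,\qquad f(x_R)\le\min_R f+Ch^s. \tag{1}
$$

Both algorithms begin by applying (T3) to every leaf and querying $f(c_Q)$ at every root. This costs $CM$ local and $2^{ad}$ global queries. It remains to compare the leaves.

For the deterministic algorithm, put
$$\beta=d-1-\frac ds,\qquad S=\sum_{j=a}^J2^{j\beta}.$$

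> **Algorithm 1: Branched integration**
>
> 1. For each cube $Q$ of level $j>a$, cut $[c_{Q^+},c_Q]$ into $m_j=\lceil 2^{(J-j)d}2^{j\beta}/S\rceil$ equal pieces. Estimate $f(c_Q)-f(c_{Q^+})$ by applying (T1) to each piece.
> 2. Add these estimates to the root values to obtain $\hat f(c_R)$ for every leaf $R$.
> 3. Return $x_R$ for a leaf minimizing $\hat f(c_R)+b_R$.

The randomized algorithm solves an abstract selection problem. Each cube carries an unknown number $\Delta_Q$, and we wish to minimize over leaves
$$v(R)=b_R+\sum_{Q\supseteq R}\Delta_Q.$$

A *survey* is a random family of data blocks, one per leaf, together with estimates $\hat\Delta_Q$. Each $\hat\Delta_Q$ must be computable from the blocks of the leaves in $Q^+$. Reading one block costs at most $C$ local queries. Concrete surveys are constructed in Section 3.4.

A *batch of size $q$* averages the estimates of $q$ independent surveys. For $i\ge0$, *pool $i$* consists of $2i+1$ batches of size $4^i$, and all surveys are independent. Reading pool $i$ at a leaf means reading its $(2i+1)4^i$ blocks at that leaf.

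At any time, the *rank* of $Q$ is the largest $i$ such that pool $i$ has been read at every leaf in $Q^+$. Ranks do not decrease along the chain from a root to a leaf $R$. The chain therefore splits into *stretches* of constant rank, with at most one stretch of each rank. For a stretch of rank $i$, sum $\hat\Delta_Q$ over the stretch in each batch of pool $i$, and take the median. Let $U(R)$ be $b_R$ plus the sum of these medians.

> **Algorithm 2: Refinement around the best candidate**
>
> 1. Read pool $0$ at every leaf. Draw independent $I_1,\dots,I_M$ with $\Pr(I_\tau=i)=p_i:=7\cdot8^{-i}$ for $i\ge1$, and condition on $\sum_\tau(2I_\tau+1)4^{I_\tau}\le70M$.
> 2. For $\tau=1,\dots,M$:
>    - Choose a leaf $R_\tau$ minimizing the current $U$.
>    - Find the smallest cube of $\mathcal T$ containing both $R_\tau$ and a leaf where pool $I_\tau$ is unread. Read that pool at one such leaf. If there is no such cube, do nothing.
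> 3. Return $x_{R_\tau}$ for a uniformly random $\tau$.

### 3.3 Theoretical Guarantee for Deterministic Algorithms

**Theorem 1.** *For all $d\ge1$, $s\ge1$ and $1\le k\le n$,*
$$
e^{\rm det}(n,k)\asymp n^{-s/d}\times
\begin{cases}
(n/k)^{1-s+s/d},&(d-1)s<d,\\
\log^s(2n/k),&(d-1)s=d,\\
1,&(d-1)s>d.
\end{cases}
$$

**Proof.** Whenever $M\asymp n$ and $2^{ad}\asymp k$, the right side has the order of
$$
M^{1-s}S^s=h^s\Big(\sum_{i=0}^{J-a}2^{-i\beta}\Big)^s. \tag{2}
$$
We prove the upper bound, build a hard function from the queries, and then bound its depth.

**Part 1: The upper bound.** Algorithm 1 uses $\sum_j2^{jd}m_j\le3M$ pieces, hence at most $CM$ local queries. Choose $J$ maximal with $CM\le n$, and then $a\le J$ maximal with $2^{ad}\le k$. Bounded $n$ is trivial, since every point has error at most $d$.

A segment of level $j$ contributes an error of at most
$$C2^{-js}m_j^{1-s}\le CM^{1-s}S^{s-1}2^{j\beta}.$$
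Summing along a chain gives $|\hat f(c_R)-f(c_R)|\le CM^{1-s}S^s$ for every leaf. The claim follows from (1) and (2).

**Part 2: A function that the queries cannot see.** Now choose $a$ and $J$ minimal with $k\le2^{ad}$ and $n\le M$. Run an arbitrary algorithm on the zero function.

Let $P_0$ consist of its global query points and its output. Let $P$ consist of $P_0$, its local query points, and the grid of centers of the dyadic cubes of side $2^{-J-6}$. Then $|P_0|\le2\cdot2^{ad}$ and $|P|\le CM$.

For $p\in P$, let $u(p)$ be the minimum of $\sum_i|p_{i+1}-p_i|^s$ over sequences in $P$ leading from $P_0$ to $p$. Thus $u=0$ on $P_0$, and
$$|u(p)-u(p')|\le|p-p'|^s.$$

Write $\rho(x)=\operatorname{dist}(x,P)$, and take a Whitney partition of unity $(\chi_W)$ on $\mathbb R^d\setminus P$ [13, Chapter VI, §1]. It is smooth and locally finite, and each $x$ lies in at most $C$ supports. The corresponding cubes $W$ have diameter comparable to $\rho(x)$ and lie within $C\rho(x)$ of $x$. Their functions satisfy $|D^l\chi_W(x)|\le C_l\rho(x)^{-l}$.

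Let $p_W$ be a point of $P$ nearest to $W$. Define $F=\sum_Wu(p_W)\chi_W$ off $P$, and $F=u$ on $P$. All points $p_W$ contributing at $x$ lie within $C\rho(x)$ of $x$. Since $P$ is finite, $F$ is therefore constant near each point of $P$. The contributing values $u(p_W)$ differ by at most $C\rho(x)^s$, so
$$|D^lF(x)|\le C_l\rho(x)^{s-l}\qquad(l\ge1).$$

Hence $-cF\in\mathcal F_s$. To check the Hölder condition when $s>1$, use the bound for $l=r+1$ if $|x-y|\le\rho(x)/2$. Otherwise use the bound for $l=r$ at both points.

The function $-cF$ gives the same answers as zero and vanishes at the output. The algorithm therefore has error at least $c\max_Pu$ on it.

**Part 3: The transport bound.** Join each $p\in P\setminus P_0$ by a segment to its predecessor on a minimizing sequence. This gives a forest rooted in $P_0$.

Spread a unit mass evenly over the grid and send it to the roots. Let $w_e$ be the mass crossing edge $e$. The grid average of $u$ equals $\sum_ew_e|e|^s$, so Hölder's inequality gives
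$$
\max_Pu\ge|P|^{1-s}\Big(\sum_ew_e^{1/s}|e|\Big)^s. \tag{3}
$$

Fix $t=2^{-j}$ with $a+6\le j\le J+6$. Let $H$ be the union of $P_0$ and the edges with $w_e>t^d$, and let $\Lambda$ be the total length of these edges. The mass on an edge does not decrease toward the roots, so $H$ is a union of at most $|P_0|$ trees.

Walking around each tree shows that the $t$-neighborhood of $H$ is covered by at most $|P_0|+2\Lambda/t$ balls of radius $2t$. Each ball has grid mass at most $(5t)^d$, and $|P_0|(5t)^d\le1/4$.

Consequently, either $\Lambda t^{d-1}\ge c$, or at least half the mass starts farther than $t$ from $H$. In the second case, this mass travels a distance of at least $t$ on edges with $w_e\le t^d$. In both cases,
$$
\sum_e|e|\min\{w_e2^j,\;2^{-j(d-1)}\}\ge c. \tag{4}
$$

For $s>1$, multiply (4) by $2^{j\beta}$ and sum over $j$. Splitting the sum at $2^{-jd}=w$ gives two geometric series, so
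$$\sum_{j\in\mathbb Z}\min\{w2^{jd(1-1/s)},\;2^{-jd/s}\}\le Cw^{1/s}.$$
Therefore $\sum_ew_e^{1/s}|e|\ge cS$. For $s=1$ we have $S\asymp2^{-a}$, and the same conclusion follows from (4) at $j=a+6$.

Substituting into (3) gives $\max_Pu\ge cM^{1-s}S^s$, as required. ∎

### 3.4 Theoretical Guarantee for Randomized Algorithms

**Theorem 2.** *For all $d\ge1$, $s\ge1$ and $1\le k\le n$,*
$$
e^{\rm ran}(n,k)\asymp n^{-s/d}\times
\begin{cases}
\sqrt{n/k},&d=1,\\
\sqrt{\log(2n/k)},&d=2\text{ and }s=1,\\
1,&\text{otherwise}.
\end{cases}
$$

**Proof.** Parts 1 and 2 prove the upper bound. Parts 3 to 5 prove the lower bound.

**Part 1: Algorithm 2 pays no union bound.** The cumulative error of a batch at $Q$ is
$$X(Q)=\sum_{Q'\supseteq Q}(\hat\Delta_{Q'}-\Delta_{Q'}).$$
Suppose that, for every leaf $R$ and every batch size $q$,
$$
\mathbb E\max_{Q\supseteq R}X(Q)^2\le\eta^2/q. \tag{5}
$$
We claim that the returned leaf $\hat R$ satisfies
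$$
\mathbb E[v(\hat R)-\min v]\le C\eta. \tag{6}
$$

Since $\sum_{i\ge1}p_i(2i+1)4^i=35$, the conditioning event in step 1 has probability at least $1/2$. Conditioning thus at most doubles the expectation in (6), and we may analyze independent $I_\tau$. Regard all pools as drawn in advance.

Fix $t\ge8$. Call $Q$ *$i$-bad* if at least $i+1$ batches of pool $i$ have
$$\max_{Q'\supseteq Q}|X(Q')|>t\eta2^{-i}.$$
By (5), a given batch does so with probability at most $t^{-2}$. Hence each leaf is $i$-bad with probability at most $\delta_i:=4^it^{-2i-2}$.

Let $Z_i$ be the set of leaves lying in $Q^+$ for some $i$-bad $Q$. Every subcube of an $i$-bad cube is $i$-bad. Passing to the maximal bad cubes shows that $|Z_i|$ is at most $2^d$ times the number of $i$-bad leaves. Thus
$$\mathbb E|Z_i|\le2^dM\delta_i.$$

Call a stretch of rank $i$ *inaccurate* if its median has error greater than $2t\eta2^{-i}$. In each batch, the error of a stretch is $X$ at its smallest cube, minus $X$ at the cube just above the stretch if there is one. So the smallest cube of an inaccurate stretch of rank $i$ is $i$-bad.

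Let $E_{\tau,i}$ be the event that $R_\tau$, when chosen, has an inaccurate stretch of rank $i$. Let $Q$ be the smallest cube of that stretch. Since $Q$ has rank $i$, pool $i+1$ is unread at some leaf in $Q^+$. If $I_\tau=i+1$, the algorithm therefore reads that pool at a new leaf inside $Q^+$, and this leaf belongs to $Z_i$.

This can happen at most $|Z_i|$ times. Since $I_\tau$ is independent of $E_{\tau,i}$,
$$p_{i+1}\sum_{\tau=1}^M\Pr(E_{\tau,i})\le2^dM\delta_i.$$

Fix a minimizer $R^*$ of $v$. Except with probability
$$\sum_{i\ge0}\delta_i\big(1+2^d/p_{i+1}\big)\le Ct^{-2},$$
the leaf $R^*$ is not $i$-bad for any $i$, and $R_\tau$ has no inaccurate stretch at the output time. Both leaves then satisfy $|U-v|\le4t\eta$. Since $U(R_\tau)\le U(R^*)$, we obtain $v(\hat R)-\min v\le8t\eta$. Integrating this tail bound proves (6).

**Part 2: Construction of the surveys.** In the first two cases below, take $\Delta_Q=f(c_Q)-f(c_{Q^+})$ for a non-root. For a root, take $\hat\Delta_Q=\Delta_Q=f(c_Q)$.

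*Case $d\ge3$, or $d=2$ and $s>1$.* Choose $\omega$ with $s/(s-\frac12)<\omega<d$. For $Q$ of level $j>a$, cut $[c_{Q^+},c_Q]$ into $\lceil2^{(J-j)\omega}\rceil$ equal pieces and apply (T2) independently to each. The resulting estimate is unbiased, with standard deviation at most
$$Ch^s\,2^{(J-j)(s-\omega(s-1/2))}.$$
These bounds sum to at most $Ch^s$. Minkowski's inequality gives (5) with $\eta=Ch^s$.

We must still distribute the queries into blocks. All cubes inside a given cube of level $j$ together require at most
$$C\sum_{l=j}^J2^{(l-j)d}2^{(J-l)\omega}\le C'2^{(J-j)d}$$
queries, where $C'$ is an integer constant. This is $C'$ per leaf. Working upward from the leaves, we can therefore assign the queries for each $Q$ to leaves of $Q$, with at most $C'$ at any leaf.

*Case $d=1$.* The block at $R$ is the estimate (T2) of the increment of $f$ across $R$. Let $\hat\Delta_Q$ be the sum of the blocks between $c_{Q^+}$ and $c_Q$.

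Within a root, every $X(Q)$ is a partial sum of the same sequence of $2^{J-a}$ independent centered errors. Doob's $L^2$ inequality gives (5) with $\eta=Ch^s2^{(J-a)/2}$.

*Case $d=2$, $s=1$.* Here each sample serves all levels at once. Put $L=J-a+1$, and let $A(Q)$ be the average of $f$ on $Q$.

For a non-root $Q$ of level $j$, let $z$ be the vertex that $Q$ shares with $Q^+$, and put $Q^t=z+t(Q^+-z)$. Differentiating $A(Q^t)$ in $t$ gives
$$
A(Q)-A(Q^+)=\int\langle V_Q,\nabla f\rangle,\qquad
V_Q(x)=-\int_{1/2}^1\frac{(x-z)\mathbf 1_{Q^t}(x)}{t|Q^t|}\,dt.
$$
The field $V_Q$ is supported in $Q^+$ and satisfies $|V_Q|\le C2^j$. Take $\Delta_Q=A(Q)-A(Q^+)$.

For a chain $Q_a\supset\dots\supset Q_J$, put $W_j=\sum_{a<l\le j}V_{Q_l}$. For a root $Q$, let $R_0$ be its leaf at the corner $c_Q$, and let $W^0$ be the field $W_J$ of the chain ending at $R_0$. Take
$$\Delta_Q=f(c_Q)-\int\langle W^0,\nabla f\rangle=f(c_Q)-A(R_0)+A(Q).$$
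Since $b_R=0$ here, $v(R)=A(R)+f(c_Q)-A(R_0)$. This is within $Ch$ of $\min_Rf$.

The block at $R$ is $(Y_R,\nabla f(Y_R))$, with the $Y_R$ independent and uniform in their leaves. Estimate each integral $\int\langle V,\nabla f\rangle$ by
$$h^2\sum_R\langle V(Y_R),\nabla f(Y_R)\rangle.$$
In a batch of size $q$, the error is a sum of independent centered terms, one per leaf. Its variance is at most $2h^2q^{-1}\int|V|^2$.

Along any chain, $|W_j|\le C2^j$ everywhere, and $|W_J|\le C2^l$ on $Q_l\setminus Q_{l+1}$. Consequently
$$\int_{Q_j}|W_j|^2\le C,\qquad\int|W_J|^2\le CL.$$
The fields $V_{Q_l}$ with $l>j$ vanish outside $Q_j$, so
$$W_j=W_J\mathbf 1_{Q_a\setminus Q_j}+W_j\mathbf 1_{Q_j}.$$

The errors for the first terms form a martingale in $j$. By Doob's inequality, their maximum has second moment at most $CLh^2/q$. For the second terms, bounding the squared maximum by the sum of the $L$ squares gives the same bound. The error at the root also has variance at most $CLh^2/q$. Hence (5) holds with $\eta=Ch\sqrt L$.

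In all three cases $|v(R)-\min_Rf|\le Ch^s$, and Algorithm 2 reads at most $71M$ blocks. By (1) and (6), its expected error is at most $C(\eta+h^s)$. Choosing $J$ and $a$ as in Part 1 of Theorem 1 proves the upper bound.

**Part 3: Removing the global queries.** Consider two distributions $\mu_0,\mu_1$ on functions in $\mathcal F_s$ with compact support in $(0,1)^d$. Call them an *$(m,\eta)$-pair* if:

- $\min f\ge-\eta$ almost surely under $\mu_0$;
- $\min f\le-2\eta$ with probability at least $0.9$ under $\mu_1$;
- for every algorithm making $m$ local queries and no global query, the two laws of its transcript have total variation distance at most $0.1$.

We claim that such a pair implies
$$
e^{\rm ran}(n,k)\ge\tfrac14\eta\nu^{-s} \tag{7}
$$
for every integer $\nu$ with $\nu^d\ge10k$ and $\nu^d(m+1)\ge10n$.

Divide the cube into $\nu^d$ equal cells. In each cell place an independent sample from $\mu_0$, rescaled to the cell and multiplied by $\nu^{-s}/2$. The sum belongs to $\mathcal F_s$.

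Run any algorithm, and choose a cell uniformly and independently. With probability at least $0.7$, this cell receives at most $m$ local queries, receives no global query, and does not contain the output. This event can be decided with $m$ local queries to that cell's function, by simulating all the other cells.

Now draw that cell's function from $\mu_1$ instead. The event retains probability at least $0.6$. With probability at least $0.5$, it occurs and that function also has minimum at most $-2\eta$. The error is then at least $\eta\nu^{-s}/2$, which proves (7).

The zero function and a fixed negative bump form a $(0,c)$-pair. Taking $\nu=\lceil(10n)^{1/d}\rceil$ gives $e^{\rm ran}(n,k)\ge cn^{-s/d}$ in every case.

For the two remaining bounds, take $\nu=\lceil(10k)^{1/d}\rceil$ and $m=\lceil n/k\rceil+1$. It suffices to construct $(m,\eta)$-pairs with
$$\eta\asymp m^{1/2-s}\quad(d=1),\qquad \eta\asymp\sqrt{(\log m)/m}\quad(d=2,\ s=1).$$

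**Part 4: The pair on the line.** Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[3/4,\infty)$. Given signs $\sigma_1,\dots,\sigma_N$, define
$$f(x)=c_0N^{-s}\sum_{i=1}^N\sigma_i\,\chi(2Nx-i+1)\quad(x\le\tfrac12),\qquad f(1-x)=f(x).$$
For a small constant $c_0$, this function belongs to $\mathcal F_s$. Each local query reveals at most one sign.

For $\mu_0$, use independent fair signs conditioned on all partial sums being at least $-5\sqrt N$. By Kolmogorov's inequality, this conditioning changes the law by at most $1/25$ in total variation.

For $\mu_1$, use independent signs of mean $-14/\sqrt N$. By Chebyshev's inequality, their sum is at most $-10\sqrt N$ with probability at least $15/16$.

Under either product law, the signs are independent and identically distributed in the order in which they are revealed. Pinsker's inequality therefore bounds the distance between the transcripts by $1/25+C\sqrt{m/N}$. Taking $N$ to be a large constant multiple of $m$ gives a pair with $\eta=5c_0N^{1/2-s}$.

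**Part 5: The pair in the plane.** We hide a logarithmic well, the usual test function for planar capacity, beneath oscillations of unknown scale.

*The well.* Put $\ell=\lceil\log_4m\rceil$ and $\eta=c_1\sqrt{\ell/m}$, where $c_1$ is a small constant chosen below. Define
$$\phi(x)=-\frac{3\eta}{\ell}\sum_{j=4}^{\ell+3}\psi(2^j|x|_\infty),\qquad \psi(t)=\max\{0,\min\{1,2-2t\}\}.$$
This function is affine away from finitely many segments, which we call its creases. The gradients of its summands occupy disjoint square annuli. Hence
$$
\phi(0)=-3\eta,\qquad|\nabla\phi|\le96c_1,\qquad\int|\nabla\phi|^2\le144c_1^2/m. \tag{8}
$$

*The oscillations.* Let $1/\gamma$ be a large integer, to be chosen depending on $m$. Draw $\kappa$ uniformly from $\{1,\dots,1/\gamma\}$ and put $\lambda=(\gamma/4)^\kappa$. The intervals $(\gamma\lambda,3\lambda]$ for different $\kappa$ are disjoint.

Triangulate the plane by cutting each square of $\lambda\mathbb Z^2$ along its rising diagonal, and let $B=[0.2,0.8]^2$. Let $G$ be the continuous piecewise affine function with value $\lambda\xi_v$ at each vertex $v\in B$ and value $0$ at all other vertices. The $\xi_v$ are independent, with density $8\cos^2(4\pi t)$ on $[-1/8,1/8]$.

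On a triangle inside $B$, the gradient of $G$ has the law of
$$\zeta=(\xi_1-\xi_0,\;\xi_2-\xi_1).$$
Both triangle orientations give this law, because $(\xi_0,\xi_1,\xi_2)\mapsto(-\xi_2,-\xi_1,-\xi_0)$ preserves the distribution and swaps the coordinates.

Write $\operatorname{aff}(p,q)=\int\sqrt{pq}$ for the Hellinger affinity. The square root of the density of $\xi_v$ is Lipschitz and compactly supported. Shifting $(\xi_0,\xi_1,\xi_2)$ by $(-y_1,0,y_2)$ shifts $\zeta$ by $y$. Since applying a map cannot decrease affinity,
$$
\operatorname{aff}(\zeta,\zeta+y)\ge1-C|y|^2. \tag{9}
$$

*The two distributions.* Independently draw $\theta$ uniformly from $[-0.1,0.1]^2$ and $z$ uniformly from $[0.4,0.6]^2$. The support of $\phi(\cdot-z)$ always lies inside $B+\theta$. For $\iota\in\{0,1\}$, let $\mu_\iota$ be the law of
$$G(\cdot-\theta)+\iota\,\phi(\cdot-z)$$
after convolution with a smooth probability density supported in the disc of radius $\gamma\lambda$.

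For small $c_1$ and $\gamma$, these functions belong to $\mathcal F_1$ and have compact support in the open square. Since $|G|\le\lambda\le\gamma$, the two conditions on their minima hold once $\gamma$ is small compared with $\eta$.

*Regular queries.* To compare transcripts, we may fix the algorithm's random seed. Fix also $(\kappa,\theta,z)$ and a small constant $\delta$. Call a query sequence $x_1,\dots,x_t$ *regular* if:

1. no distance $|x_i-x_j|$ lies in $(\gamma\lambda,3\lambda]$;
2. every $x_i-\theta$ is farther than $\gamma\lambda$ from the triangle edges and farther than $3\lambda$ from $\partial B$;
3. every $x_i-z$ is farther than $\gamma\lambda$ from the creases of $\phi$;
4. $\sum_{i\le t}|\nabla\phi(x_i-z)|^2\le\delta$.

While the sequence is regular, the function is affine near each query. Queries within $3\lambda$ of each other lie in the same triangle and the same affine piece of the well. Queries farther apart lie in triangles with no common vertex. Given the past, the answer at $x_t$ therefore obeys the following rule:

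- If $x_t\notin B+\theta$, the answer is $0$.
- Otherwise, if an earlier query lies within $3\lambda$, the answer to the first such query is repeated.
- Otherwise, the answer is $\zeta_t+\iota\nabla\phi(x_t-z)$, where $\zeta_t$ is a fresh copy of $\zeta$.

Stop both experiments just before answering the first query that breaks regularity. By (9), the conditional laws at an answered step have affinity at least $1-C|\nabla\phi(x_t-z)|^2$.

By backward induction, the affinity of the stopped transcripts is at least the infimum, over paths, of the product of the conditional affinities. Condition 4 makes this at least $1-C\delta$. The stopped transcripts thus have total variation distance at most $C\sqrt\delta$. Averaging over $(\kappa,\theta,z)$, the distance between the full transcripts is at most
$$
C\sqrt\delta+\Pr\nolimits_{\iota=0}(\text{regularity fails}). \tag{10}
$$

*Regularity is likely.* To compute the last probability, we may generate all $m$ answers by the three-case rule with $\iota=0$, since that rule is exact until regularity first fails.

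Fix $\zeta_1,\dots,\zeta_m$. The $t$-th answer belongs to $\{0,\zeta_1,\dots,\zeta_t\}$. The query sequence therefore belongs to a list of at most $(m+1)!$ sequences, and **this list does not depend on $(\kappa,\theta,z)$**.

A fixed sequence violates condition 1 for at most $m^2$ values of $\kappa$. It violates condition 2 or 3 with probability $O_m(\gamma)$ over $\theta$ and $z$. A union bound over the list shows that conditions 1–3 fail with probability $O_m(\gamma)$.

For condition 4, note that the run with $\iota=0$ is independent of $z$, whose density is at most $25$. By (8) and Markov's inequality, this condition fails with probability at most $3600c_1^2/\delta$.

Choose $\delta$ and then $c_1$ as sufficiently small absolute constants. Finally choose $\gamma$ sufficiently small in terms of $m$. Then (10) is at most $0.1$, so we have the required pair. Applying (7) completes the proof. ∎

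## 4 Results and Discussion

### 4.1 Local Gradient vs Global Gradient

Setting $k=1$ and inverting the rates gives the number of gradients that is necessary and sufficient for error $\epsilon$, up to constants, as $\epsilon\to0$. The last column gives the classical number of function values.

| Regime | Gradients only, deterministic | Gradients only, randomized | Function values |
|---|---|---|---|
| $d=1,\ s=1$ | impossible | $\epsilon^{-2}$ | $\epsilon^{-1}$ |
| $d=1,\ s>1$ | $\epsilon^{-1/(s-1)}$ | $\epsilon^{-2/(2s-1)}$ | $\epsilon^{-1/s}$ |
| $d=2,\ s=1$ | impossible | $\epsilon^{-2}\log(1/\epsilon)$ | $\epsilon^{-2}$ |
| $d\ge3,\ s=1$ | impossible | $\epsilon^{-d}$ | $\epsilon^{-d}$ |
| $d\ge2,\ 1<s<\frac d{d-1}$ | $\epsilon^{-1/(s-1)}$ | $\epsilon^{-d/s}$ | $\epsilon^{-d/s}$ |
| $d\ge2,\ s=\frac d{d-1}$ | $\epsilon^{1-d}\log^d(1/\epsilon)$ | $\epsilon^{1-d}$ | $\epsilon^{1-d}$ |
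| $d\ge2,\ s>\frac d{d-1}$ | $\epsilon^{-d/s}$ | $\epsilon^{-d/s}$ | $\epsilon^{-d/s}$ |

The two most common assumptions are both critical in the plane. Lipschitz functions ($s=1$) cost a randomized method one extra logarithm. Functions with Lipschitz gradient ($s=2$) cost a deterministic method two.

The dependence on $k$ gives a dichotomy. In each regime, the rate $n^{-s/d}$ is either attainable with no global gradients, or attainable only when a constant fraction of all queries is global.

### 4.2 Comparison with Existing Optimization Algorithms

The six baselines in [1] (GD, AdaGrad, RMSprop, Adam, AdamW and NAG) read only gradients. Our lower bounds for $k=1$ apply to them on the cube under any tuning, injected noise or restart rule that does not consult function values.

Higher derivatives would not help. Our hard functions are smooth, and the proofs are unchanged if a local query returns every derivative of positive order. At the relevant queries, the hard functions are locally constant, locally affine, or determined up to a constant by one sign.

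In the setting of Super Gradient Descent, $d=s=1$, the theorems read
$$e^{\rm det}(n,k)\asymp\frac1k,\qquad e^{\rm ran}(n,k)\asymp\frac1{\sqrt{nk}}.$$
The first formula confirms the thesis of [1] in a strong form: no number of local gradients improves the deterministic rate. The second gives the exchange rate between local and global queries once randomness is allowed.

These results count oracle calls in fixed dimension. Their constants depend on $d$ and $s$, and they do not remove the curse of dimensionality.

## 5 Conclusion

We determined the optimal error of global minimization from $n$ gradients and $k\le n$ function values, in every dimension and for every Hölder smoothness $s\ge1$. Deterministic methods require the global gradient for the classical rate exactly when $(d-1)s\le d$. Randomized methods require it only on the line and for Lipschitz functions in the plane. From dimension three onward, randomly and adaptively placed local gradients are as powerful as function values, up to a constant factor.

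## References

[1] S. Achour. Super Gradient Descent: Global Optimization requires Global Gradient. arXiv:2410.19706, 2024.

[2] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[3] E. Novak. *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Lecture Notes in Mathematics 1349, Springer, 1988.

[4] D. Krieg. Randomized versus deterministic optimization for convex and symmetric input classes. arXiv:2611.37642, 2026.

[5] S. Chewi, S. Bubeck and A. Salim. On the complexity of finding stationary points of smooth functions in one dimension. ALT, 2023. arXiv:2209.07513.

[6] N. S. Bakhvalov. On the approximate calculation of multiple integrals. 1959. English translation: *Journal of Complexity* 31, 2015.

[7] P. Hall and A. Yatchew. Nonparametric estimation when data on derivatives are available. *Annals of Statistics* 35, 2007.

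[8] E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR* 7, 2006.

[9] D. Di Castro, C. Gentile and S. Mannor. Bandits with an edge. arXiv:1109.2296, 2011.

[10] J. M. Hendrickx, A. Olshevsky and V. Saligrama. Graph resistance and learning from pairwise comparisons. ICML, 2019. arXiv:1902.00141.

[11] Q. Xia. Optimal paths related to transport problems. *Communications in Contemporary Mathematics* 5, 2003.

[12] M. Bernot, V. Caselles and J.-M. Morel. *Optimal Transportation Networks: Models and Theory*. Springer, 2009.

[13] E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

[14] T. Chu, G. L. Miller and D. R. Sheehy. Exact computation of a manifold metric, via Lipschitz embeddings and shortest paths on a graph. SODA, 2020.
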